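\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Area Preserving Embeddings of the Simplex: A Power Improvement in Heilbronn's Lower Bound in Every Even Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
How large can the smallest triangle spanned by $n$ points of $[0,1]^d$ be? Random placement achieves area of order $n^{-2/(d-1)}$, and packing shows that $O(n^{-2/d})$ cannot be exceeded. We prove that there is an absolute constant $c>0$ such that, for every even $d$ and all $n\ge n_0(d)$, area $n^{-2/(d-1+c)}$ is achievable. For even $d\geq4$, the random bound had previously been improved only by a logarithmic factor. As a consequence, for such $d$ and $n$ the regular simplex on $n$ vertices maps linearly into $\RR^d$ with normalized distortion $O_d(n^{1/(d-1+c)})$ on all edges and triangles. The constant $c$ is very small, and odd dimensions are not covered.
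\end{abstract}
\end{frontmatter}

\section{Introduction}
Random projection is the standard way to reduce the dimension of a Euclidean point set~\cite{JL84}. In a fixed target dimension $d$, Matou\v{s}ek~\cite{Mat90} showed that it distorts the distances among $n$ points by $O(n^{2/d}\sqrt{\log n})$. Zouzias~\cite{Zou10} obtained nearly the same bound for the normalized volumes of all subsets of at most $\lfloor d/2\rfloor$ points. It is natural to ask whether randomness is also the best tool for volumes, and the basic test case is the regular simplex. A linear map can send its vertices anywhere, so the question becomes one of placing $n$ points in $\RR^d$. For distances a grid is optimal, with distortion $\Theta(n^{1/d})$. For areas we arrive at Heilbronn's triangle problem.

Let $\Delta_d(n)$ be the largest number such that some $n$ points of $[0,1]^d$ span only triangles of at least this area. Three random points span area at most $\alpha$ with probability $O(\alpha^{d-1})$. Deleting one vertex of every small triangle therefore gives $\Delta_d(n)=\Omega(n^{-2/(d-1)})$. Koml\'os, Pintz and Szemer\'edi~\cite{KPS82} gained a logarithm in the plane, and Lefmann~\cite{Lef08} extended this to
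\[
\Delta_d(n)=\Omega\big((\log n)^{1/(d-1)}\,n^{-2/(d-1)}\big).
\]
A recent preprint of OpenAI~\cite{OAI26a} gains a power of $n$ for $d=2$. To our knowledge, Lefmann's bound is the best one available for $d\ge3$. We improve it by a power in all even dimensions.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$ be even, let $n\ge n_0(d)$, and put $\delta=n^{-1/(d-1+c)}$. Then there are $n$ points in $[0,1]^d$ whose pairwise distances are at least $\delta$ and whose triangles all have area at least $\delta^2$. In particular,
\[
\Delta_d(n)\ \ge\ n^{-2/(d-1+c)} .
\]
\end{theorem}

Send the vertices $e_i/\sqrt2$ of a regular simplex to these points, scaled by $1/\delta$. The image has diameter at most $\sqrt d/\delta$, and all its distances and areas are at least $1$. This gives the following.

\begin{corollary}
Let $d$ be even, let $n\ge n_0(d)$, and let $\Pset=\{e_1/\sqrt2,\dots,e_n/\sqrt2\}$. There is a linear map $f:\RR^n\to\RR^d$ such that
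\[
\forall S\subset\Pset,\ 2\le|S|\le3\qquad
1\le\left(\frac{\vol(f(S))}{\vol(S)}\right)^{\frac1{|S|-1}}\le\sqrt d\;n^{1/(d-1+c)} .
\]
\end{corollary}

\noindent\textbf{Remark:} For $d=2$ we obtain another proof of the power improvement of~\cite{OAI26a}; the new cases are $d=4,6,8,\dots$. The proof groups the coordinates in pairs, and it says nothing about odd $d$ or about subsets of more than three points. We have not tried to optimize $c$.

\medskip
Packing gives $\Delta_d(n)=O(n^{-2/d})$, so $d-1+c$ cannot be replaced by anything larger than $d$. Since $c$ does not depend on $d$, Theorem~\ref{thm:main} closes a fixed fraction of the gap between the two classical exponents in every even dimension. For improvements of the packing bound when $d=2,3$, see~\cite{CPZ25,MWZ25}.

The construction gives each point extra, hidden coordinates. A congruence condition forces the visible and hidden symplectic areas of a nearly collinear triple to cancel exactly. We then choose the hidden coordinates so that their symplectic area is very rarely small. Section~\ref{sec:symp} shows that this is possible in a \emph{bounded} number of dimensions, although it is impossible in the plane. Section~\ref{sec:proof} ties the $d/2$ visible planes together through a number field of degree $d/2$, which keeps $c$ independent of $d$.

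Several ingredients are borrowed. The plan of protecting most triples by arithmetic labels and deleting the rest is, as we understand it, also that of~\cite{OAI26a}, though we use no result from there. Hidden coordinates come from cut-and-project sets~\cite{Mey72}, and averaging over symplectic lattices appears in~\cite{BS94}. We exclude exact collinearities with Behrend's spheres~\cite{Beh46}. Class field towers were used to amplify a constant gain in coding theory~\cite{Len86}, and recently for unit distances~\cite{OAI26b}.

\section{Preliminaries and Technical Lemmas}\label{sec:prelim}
For vectors with $2N$ coordinates in any commutative ring, put
\[
\omega(x,y)=\sum_{i=1}^N(x_iy_{N+i}-x_{N+i}y_i),
\]
and define the \emph{symplectic area} of a triple by
\[
\cA(x,y,z)=\omega(y-x,z-x)=\omega(x,y)+\omega(y,z)+\omega(z,x).
\]
Over $\RR$ we have $|\omega(x,y)|\le\|x\|\,\|y\|$, where $\|\cdot\|$ is the Euclidean norm. For a vector made of several blocks of even length, we take the sum of the forms of the blocks.

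Let $K$ be a totally real number field of degree $J$, with ring of integers $\OO_K$ and embeddings $\sigma_1,\dots,\sigma_J$. We write $|t|_\infty=\max_j|\sigma_jt|$ and $B(X)=\{t\in\OO_K:|t|_\infty\le X\}$. For large $X$, the set $B(X)$ has $\Theta(X^J)$ elements. A nonzero element $t$ of an ideal $\fa$ satisfies $|\Nm t|\ge\Nm\fa$. For $\lambda\in K^\times$, define its denominator ideal and its height by
\[
\fa_\lambda=\{t\in\OO_K:\lambda t\in\OO_K\},\qquad
H(\lambda)=\Nm\fa_\lambda\prod_j\max(1,|\sigma_j\lambda|).
\]
We begin with some standard estimates.

\begin{lemma}\label{lem:count}
Let $\fa$ be a nonzero ideal of $\OO_K$. The following hold, with implied constants depending only on $K$.
\begin{enumerate}
\item[(a)] For $X_1,\dots,X_J>0$, there are $O(1+X_1\cdots X_J/\Nm\fa)$ elements $t\in\fa$ with $|\sigma_jt|\le X_j$ for all $j$.
\item[(b)] For $X\ge2$ and $Y\ge1$, there are $O(Y\log^JX)$ elements $t\in\fa\cap B(X)$ with $|\Nm t|\le Y\Nm\fa$.
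\item[(c)] Every nonzero $t\in\OO_K$ has at most $X^{o(1)}$ factorizations $t=t't''$ with $t',t''\in B(X)$.
\item[(d)] The sum $\sum_{\lambda\in K^\times}H(\lambda)^{-3}$ converges. If $K=\QQ(\lambda)$, then
\[
\prod_{i<j}|\sigma_i\lambda-\sigma_j\lambda|\ge(\Nm\fa_\lambda)^{1-J}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), cut the box into boxes of volume less than $\Nm\fa$. Each contains at most one element of $\fa$.

For (b), a nonzero $t\in B(X)$ has $X^{1-J}\le|\sigma_jt|\le X$. Round each $|\sigma_jt|$ up to a power of two. There are $O(\log^JX)$ outcomes, and (a) applies to each.

For (c), an ideal of norm at most $X^{2J}$ has $X^{o(1)}$ divisors. By (b), each divisor has $O(\log^JX)$ generators in $B(X)$.

For (d), Schanuel's theorem~\cite{Sch79} says that $O(Y^2)$ elements of $K$ have height at most $Y$, which gives convergence. If $K=\QQ(\lambda)$, the primitive minimal polynomial of $\lambda$ has Mahler measure $H(\lambda)$~\cite[Section~1.6]{BG06}. Its leading coefficient is therefore $\Nm\fa_\lambda$. The inequality states that its discriminant, a nonzero integer, has absolute value at least $1$.
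\end{proof}

Next we need fields of large degree whose integers approximate every real vector. We use the theorem of Golod and Shafarevich~\cite{GS64,Roq67} in the following form: some real quadratic field has an infinite Galois pro-$2$ extension that is unramified at all finite and infinite places. Its subfields provide, for every $r\in\{2,4,8,\dots\}$, a totally real field $F_r$ of degree $r$ and discriminant $\rho^r$, where $\rho$ is an absolute constant.

\begin{lemma}\label{lem:cover}
Let $\kappa=16\rho$. For every $y\in\RR^r$ there is $t\in\OO_{F_r}$ with $|\sigma_jt-y_j|\le\kappa$ for $j=1,\dots,r$.
\end{lemma}
\begin{proof}
Let $\Lambda\subset\RR^r$ be the image of $\OO_{F_r}$. Its dual $\Lambda^*$ is the image of the inverse different. Hence every nonzero $\beta$ in $\Gamma=8\rho\Lambda^*$ has $\prod_j|\beta_j|\ge8^r$. In particular, a half-open unit cube contains at most one point of $\Gamma$.

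Let $\psi$ be the fourfold convolution of the indicator of $[-\frac12,\frac12]$. It is supported on $[-2,2]$, and $0\le\hat\psi(\theta)\le\max(1,|\theta|)^{-4}$ with $\hat\psi(0)=1$. Summing over unit cubes gives
\[
\sum_{0\ne\beta\in\Gamma}\prod_j\hat\psi(\beta_j)
\le64^{-r}\sum_{\beta\in\Gamma}\prod_j\max(1,|\beta_j|)^{-2}
\le64^{-r}\Big(2+\frac{\pi^2}{3}\Big)^r<1 .
\]
By Poisson summation, $\sum_{t\in\Lambda}\prod_j\psi\big((y_j-t_j)/(8\rho)\big)$ is positive, because the zero frequency outweighs all the others. Any nonzero term gives the required $t$.
\end{proof}

The last lemma describes our source of randomness. A subspace of $\FF_q^{2\ell}$ is \emph{Lagrangian} if it has dimension $\ell$ and $\omega$ vanishes on it.

\begin{lemma}\label{lem:lag}
Let $\ell\ge2$. Let $L$ be a uniformly random Lagrangian subspace of $\FF_q^{2\ell}$, and let $C$ be a uniformly random coset of $L$. Then:
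\begin{enumerate}
\item[(a)] a given point lies in $C$ with probability $q^{-\ell}$;
\item[(b)] two given distinct points lie in $C$ with probability at most $q^{-2\ell}$;
\item[(c)] three given non-collinear points $x,y,z$ lie in $C$ with probability at most $q^{1-3\ell}$, and with probability $0$ unless $\cA(x,y,z)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $x\in C$ has probability $q^{-\ell}$ and is independent of $L$. By symmetry, a nonzero $u$ lies in $L$ with probability $(q^\ell-1)/(q^{2\ell}-1)\le q^{-\ell}$. Given this event, $L/\langle u\rangle$ is a uniformly random Lagrangian in $u^\perp/\langle u\rangle$. So a vector $v\notin\langle u\rangle$ lies in $L$ only if $\omega(u,v)=0$, and then with conditional probability at most $q^{1-\ell}$.
\end{proof}

\section{Symplectic Areas}\label{sec:symp}
Three independent samples from any distribution on the unit disc span area at most $\varepsilon$ with probability $\Omega(\varepsilon)$. In a large but fixed dimension, symplectic area behaves differently.

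\begin{theorem}\label{thm:labels}
There are absolute constants $N$ and $\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ there is a finitely supported distribution $\nu_\varepsilon$ on $\{w\in\RR^{2N}:\|w\|\le1/4\}$ such that independent samples $w,w',w''$ satisfy
\[
\Prob{|\cA(w,w',w'')|\le\varepsilon}\le\varepsilon^3 .
\]
\end{theorem}
\begin{proof}
We first build one finite configuration, and then place a copy of it in each real embedding of $F_r$.

Let $h=3\cdot32^6$. Fix $k$ so large that $5408\,\kappa^2(hk)^3<2^k$, and put $N=hk$. For $a\in[h]$, let $e_a\in\mathbb Z^h$ be the standard basis vector and let $g_a=e_1+\dots+e_{a-1}$. For a word $a\in[h]^k$, define
\[
\Phi(a)=\big(e_{a_1},2e_{a_2},\dots,2^{k-1}e_{a_k};\ g_{a_1},\dots,g_{a_k}\big)\in\mathbb Z^{2N}.
\]
Then $\|\Phi(a)\|\le G:=2^k\sqrt N$, and
\[
\omega(\Phi(a),\Phi(a'))=\sum_{i=1}^k2^{i-1}\sgn(a_i'-a_i).
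\]
Consequently $\cA(\Phi(a),\Phi(a'),\Phi(a''))=\sum_i2^{i-1}\eta_i$, where $\eta_i=\pm1$ if $a_i,a_i',a_i''$ are distinct and $\eta_i=0$ otherwise. This integer vanishes only if every $\eta_i$ does. For three independent uniform words, that happens with probability at most $(3/h)^k=32^{-6k}$.

Now put $E=\kappa\sqrt{2N}$, $T=12GE$ and $D=13G^2E$. The choice of $k$ gives
\[
16D^2=5408\,\kappa^2N^3\,16^k<32^k .
\]
Take any sequence $\mathbf a=(a^1,\dots,a^r)$ of words. Applying Lemma~\ref{lem:cover} to each coordinate, we choose $\xi(\mathbf a)\in\OO_{F_r}^{2N}$ with
\[
\|\sigma_j\xi(\mathbf a)-T\Phi(a^j)\|\le E\qquad(j=1,\dots,r).
\]
In particular $\|\sigma_j\xi(\mathbf a)\|\le D$.

For three sequences, let $t=\cA(\xi(\mathbf a),\xi(\mathbf a'),\xi(\mathbf a''))\in\OO_{F_r}$. Then
\[
\big|\sigma_jt-T^2\cA(\Phi(a^j),\Phi(a'^j),\Phi(a''^j))\big|\le8TGE+4E^2<T^2 .
\]
So $t=0$ is possible only if the symplectic area of the $j$-th words vanishes for every $j$. For independent uniform sequences, this has probability at most $32^{-6kr}$. If $t\ne0$, then $|\Nm t|\ge1$ and $|\sigma_jt|\le4D^2$ for all $j$, so $|\sigma_1t|\ge(4D^2)^{1-r}$.

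Let $w=\sigma_1\xi(\mathbf a)/(4D)$ with $\mathbf a$ uniform. Then $\|w\|\le1/4$. Except with probability $32^{-6kr}$, three independent copies of $w$ satisfy
\[
|\cA(w,w',w'')|\ge(16D^2)^{-r}>32^{-kr}.
\]
Finally, given $\varepsilon\le\varepsilon_0:=32^{-2k}$, let $r$ be the largest power of two with $32^{-kr}\ge\varepsilon$. Then $32^{-2kr}<\varepsilon$, so the exceptional probability is at most $\varepsilon^3$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}
Write $d=2J$. Fix a totally real field $K$ of degree $J$ that is generated by each of its irrational elements. For example, take the field defined by a polynomial with only real roots and Galois group $S_J$. From now on, the symbols $\lesssim$, $\asymp$ and $o(1)$ may depend on $d$.

Let $N$ be the constant of Theorem~\ref{thm:labels}, and define the absolute constants
\[
\ell=N+52,\qquad\gamma=\frac1{10(2N+51)} .
\]
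Let $\fq$ be a prime ideal of $\OO_K$ whose norm $q$ is large, and put
\[
s=q^{1/d},\quad R=s^{10/11},\quad\tau=R^{-\gamma/J},\quad\alpha=\frac{\tau}{R^2},\quad m=\alpha^{-(d-1)/2}\,\tau^{-J/2}.
\]
We will find $m/2$ points whose triangles have area $\Omega(\alpha)$. The factor $\tau^{-J/2}=R^{\gamma/2}$ is the gain over random placement. Note that $m\le R^{d-1+3\gamma/2}\le R^{d-9/10}$. Also, since $q=s^{2J}$,
\begin{equation}\label{eq:gap}
t\in\fq\ \text{ and }\ |t|_\infty<s^2\quad\Longrightarrow\quad t=0 .
\end{equation}

A \emph{candidate} is a random vector $x\in\OO_K^{2\ell}$ made of four independent blocks.
\begin{itemize}
\item The \emph{visible} block $x^{\rm vis}$ is uniform in $B(Rs)^2$.
\item The \emph{label} block $x^{\rm lab}\in\OO_K^{2N}$ is drawn in two steps. First draw $w_1,\dots,w_J$ independently from $\nu_{6\tau}$. Then choose $x^{\rm lab}$ uniformly subject to $\|\sigma_jx^{\rm lab}-sw_j\|\le\tau s$ for all $j$.
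\item The \emph{sphere} block is $(b,b')\in\OO_K^{50}\times\OO_K^{50}$, with $b$ and $b'$ independent. The vector $b'$ is uniform in $B(\tau Rs/40)^{50}$. The vector $b$ is uniform in a largest level set of the function $\sum_{i,j}(\sigma_jb_i)^2$ on $B(s/(10R))^{50}$.
\item The \emph{noise} block is uniform in $B(\sqrt\tau\,s/3)^2$.
\end{itemize}
The last three blocks are called \emph{hidden}. The \emph{position} of $x$ is
\[
\pi(x)=(\sigma_1x^{\rm vis},\dots,\sigma_Jx^{\rm vis})\in[-Rs,Rs]^d .
\]

The function $\sum_{i,j}(\sigma_jb_i)^2$ is a sum of traces, so it takes $O((s/R)^2)$ integer values. Since $s/R=R^{1/10}$, the number $Z$ of possible vectors $b$ satisfies
\[
Z\gtrsim(s/R)^{50J-2}=R^{5J-1/5}.
\]
Let $p$ be the largest probability with which a candidate takes any one value. Multiplying the numbers of choices in the four blocks gives
\begin{equation}\label{eq:atom}
\frac1p\gtrsim(Rs)^{2J}(\tau s)^{2NJ}Z\,(\tau Rs)^{50J}(\tau s^2)^J
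\gtrsim R^{d-1/5}\,q^\ell\,\tau^{(2N+51)J}=R^{d-3/10}q^\ell .
\end{equation}
Every coordinate of a candidate lies in $B(Rs)$, and $2Rs<s^2$. By~\eqref{eq:gap}, distinct candidates remain distinct modulo $\fq$.

Draw $M=\lceil mq^\ell\rceil$ independent candidates. Independently, draw a coset $C\subset(\OO_K/\fq)^{2\ell}$ as in Lemma~\ref{lem:lag}. A candidate \emph{survives} if its reduction lies in $C$, so the expected number of survivors is at least $m$.

Call a pair $x,y$ \emph{close} if $\|\pi(x)-\pi(y)\|\le\sqrt\tau\,s$. For a triple $x,y,z$, write $u=y-x$ and $v=z-x$. Call the triple \emph{flat} if its members are distinct and
\[
\|\pi(u)\wedge\pi(v)\|\le\tau s^2 .
\]
The left side is twice the area of the triangle of positions, and it bounds every $2\times2$ minor of $\pi(u),\pi(v)$. We show that few close pairs and few flat triples survive. Below, $x,y,z$ denote independent candidates.

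\begin{lemma}\label{lem:pairs}
The expected number of surviving close pairs is $o(m)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:atom}, pairs of equal candidates contribute at most $M^2q^{-\ell}p\lesssim m^2R^{3/10-d}$. A pair is close with probability $O((\sqrt\tau/R)^d)$. By Lemma~\ref{lem:lag}(b), pairs of distinct candidates therefore contribute $O(m^2R^{-d})$. Both terms are $o(m)$ because $m\le R^{d-9/10}$.
\end{proof}

The next lemma is where the labels produce the gain.

\begin{lemma}\label{lem:generic}
The expected number of surviving flat triples that are not collinear modulo $\fq$ is $o(m)$.
\end{lemma}
\begin{proof}
Split $\cA=\cA(x,y,z)\in\OO_K$ into the contributions of the four blocks. For a flat triple, flatness and the sizes of the blocks give
\[
|\cA^{\rm vis}|_\infty\le\tau s^2,\qquad|\cA^{\rm sph}|_\infty\le\tau s^2,\qquad|\cA^{\rm noise}|_\infty\le\tau s^2 .
\]
Let $w_j,w_j',w_j''$ be the vectors used to draw the three label blocks. They have norm at most $1/4$, so
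\[
\big|\sigma_j\cA^{\rm lab}-s^2\cA(w_j,w_j',w_j'')\big|\le2\tau s^2+4\tau^2s^2\le3\tau s^2 .
\]
Hence $|\cA|_\infty\le(\frac14+6\tau)s^2<s^2$. If the triple survives, then $\cA\in\fq$, and so $\cA=0$ by~\eqref{eq:gap}. Thus three things must happen:
\begin{enumerate}
\item[(i)] $\|\pi(u)\wedge\pi(v)\|\le\tau s^2$;
\item[(ii)] $|\cA(w_j,w_j',w_j'')|\le6\tau$ for every $j$;
\item[(iii)] $\cA^{\rm noise}$ equals a value determined by the other three blocks.
\end{enumerate}

\emph{Event (i).} Positions are uniform among the points of a fixed lattice in a cube of side $2Rs$. Add to each position an independent uniform vector from a fundamental cell. The resulting points have density $O((Rs)^{-d})$. The wedge product changes by $O(Rs)$, which is $O(\tau s^2)$. For a fixed $\bar u\in\RR^d$, the vectors $\bar v$ with $\|\bar v\|\lesssim Rs$ and $\|\bar u\wedge\bar v\|\lesssim\tau s^2$ lie in a cylinder of volume $O(Rs\,(\tau s^2/\|\bar u\|)^{d-1})$. Integrating over $\|\bar u\|\lesssim Rs$ bounds the probability of (i) by
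\[
O\big((Rs)^{-2d}(Rs)^2(\tau s^2)^{d-1}\big)=O(\alpha^{d-1}).
\]

\emph{Event (ii).} By Theorem~\ref{thm:labels} and independence over $j$, its probability is at most $(6\tau)^{3J}$.

\emph{Event (iii).} Condition on the noise block of $x$. Then $\cA^{\rm noise}=u_1v_2-u_2v_1$, where the four factors are independent. Each is uniform on a subset of $B(s)$ of size $W\asymp(\sqrt\tau\,s)^J$. A product of two of them equals $0$ with probability at most $2/W$. By Lemma~\ref{lem:count}(c), it equals any given nonzero value with probability at most $R^{o(1)}/W^2$. For a given $t$, we separate the cases $u_2v_1=-t$ and $u_2v_1\ne-t$, and obtain
\[
\Prob{\cA^{\rm noise}=t}\le\frac{R^{o(1)}}{W^2}=\frac{R^{o(1)}}{\tau^Jq}.
\]

The blocks are independent, so the three bounds multiply. By Lemma~\ref{lem:lag}(c), the expected number of triples in question is at most
\[
M^3q^{1-3\ell}\cdot\alpha^{d-1}\cdot\tau^{3J}\cdot\frac{R^{o(1)}}{\tau^Jq}
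=m^3\alpha^{d-1}\tau^{2J}R^{o(1)}=m\,R^{-\gamma+o(1)} .\qedhere
\]
\end{proof}

A triple that is collinear modulo $\fq$ is much more likely to survive. The sphere block makes such triples rare.

\begin{lemma}\label{lem:degenerate}
The expected number of surviving flat triples that are collinear modulo $\fq$ is $o(m)$.
\end{lemma}
\begin{proof}
Such a triple survives with probability at most $q^{-2\ell}$. So it suffices to prove that $x,y,z$ form such a triple with probability $o(m^{-2}q^{-\ell})$.

\emph{Case 1: $x$ and $y$ have the same vector $b$.} This has probability $1/Z$. Given $x\ne y$, at most $q$ values of $z$ are collinear with them modulo $\fq$. The probability of this case is therefore at most $qp/Z$. Since $q=R^{11d/10}$ and $5J=5d/2$,
\[
m^2q^\ell\cdot\frac{qp}{Z}\lesssim R^{2d-9/5}\,R^{3/10-d}\,R^{11d/10}\,R^{1/5-5d/2}=o(1).
\]

\emph{Case 2: $x$ and $y$ have different vectors $b$.} All $2\times2$ minors of the matrix with rows $u,v$ lie in $\fq$. Choose a column in the $b$ part in which $u$ is nonzero. Every minor $t$ that uses this column has
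\[
|t|_\infty\le2\cdot\frac{s}{5R}\cdot2Rs<s^2,
\]
so it vanishes by~\eqref{eq:gap}. Hence $v=\lambda u$ for some $\lambda\in K\setminus\{0,1\}$.

If $\lambda$ were rational, the three vectors $b$ would give three distinct collinear points on a sphere in $\RR^{50J}$. This is impossible, so $J\ge2$ and $K=\QQ(\lambda)$. We now fix $\lambda$ and count the possible $u$. All coordinates of $u$ lie in $\fa_\lambda$.

Let $t$ be a visible coordinate of $u$. For $i<j$, the number $\sigma_it\,\sigma_jt\,(\sigma_j\lambda-\sigma_i\lambda)$ is a minor of $\pi(u),\pi(v)$. By flatness, its absolute value is at most $s^2$. Multiplying over all $i<j$ and using Lemma~\ref{lem:count}(d) gives
\[
|\Nm t|^{J-1}(\Nm\fa_\lambda)^{1-J}\le s^{J(J-1)},\qquad\text{that is,}\qquad|\Nm t|\le s^J\Nm\fa_\lambda .
\]
By Lemma~\ref{lem:count}(b), the two visible coordinates together have $O(q\log^{2J}R)$ possible values.

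Let $t$ be a hidden coordinate of $u$. Both $t$ and $\lambda t$ lie in $B(X)$, where $X=s/R$ for the coordinates of $b$, $X=Rs$ for those of $b'$, and $X=s$ for the others. Thus
\[
|\sigma_jt|\le X/\max(1,|\sigma_j\lambda|)\qquad\text{for all }j .
\]
Applied to a nonzero coordinate in the $b$ part, this shows that $H(\lambda)\le(s/R)^J$. By Lemma~\ref{lem:count}(a), each hidden coordinate then has $O(X^J/H(\lambda))$ possible values. The product of $X^J$ over the $2\ell-2$ hidden coordinates is $q^{\ell-1}$.

Summing over $\lambda$ with Lemma~\ref{lem:count}(d), the number of possible pairs $(u,v)$ is
\[
\lesssim q^\ell\log^{2J}R\;\sum_\lambda H(\lambda)^{2-2\ell}\lesssim q^\ell R^{o(1)} .
\]
Given $x$, each pair occurs with probability at most $p^2$. Finally, \eqref{eq:atom} gives
\[
m^2q^\ell\cdot q^\ell R^{o(1)}p^2\le R^{2d-9/5}\,R^{3/5-2d}\,R^{o(1)}=o(1).\qedhere
\]
\end{proof}

We can now finish. By Lemmas~\ref{lem:pairs}--\ref{lem:degenerate}, for large $q$ there is an outcome in which the number of survivors exceeds the total number of surviving close pairs and flat triples by at least $m/2$. Delete one member of each such pair and triple. Scale the remaining positions by $1/(2Rs)$ and translate them into $[0,1]^d$. We obtain at least $m/2$ points whose distances exceed $\sqrt\alpha/2$ and whose triangles have area greater than $\alpha/8$.

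Since $\alpha\ge R^{-5/2}$, we have
\[
m=\alpha^{-(d-1)/2}R^{\gamma/2}\ge\alpha^{-(d-1+2\gamma/5)/2}.
\]
The number $m$ is a fixed positive power of $q$. So for every large $n$, the prime ideal theorem lets us choose $\fq$ with $2n\le m\lesssim n$. Then $\alpha\gtrsim n^{-2/(d-1+2\gamma/5)}$, and hence $\alpha/8\ge n^{-2/(d-1+\gamma/3)}$ for $n\ge n_0(d)$. Theorem~\ref{thm:main} follows with the absolute constant $c=\gamma/3$.\qed

\end{document}
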